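# Estimating a positive diffusion drift without a clock: asymptotic equivalence and asymptotic sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with known small noise level $\varepsilon$ is run until it reaches level one. Its unknown drift $f$ lies in a Lipschitz class and is bounded away from zero. We ask what can be learned from the order in which the process visits a grid of mesh $1/n$, when the times of the visits are not recorded. For every choice of $n$, this experiment is asymptotically equivalent to a Poisson process with intensity $n\operatorname{arcsl}^2(e^{-f/(n\varepsilon^2)})$, where arcsl is the lemniscate arcsine. It is asymptotically equivalent to the whole path if and only if $n\varepsilon^{13/6}\to\infty$. However, the order of the visits is an asymptotically sufficient statistic if and only if $n\varepsilon^{7/3}\to\infty$. Both criteria extend to the case where the first passage times of $k$ equidistant levels are also recorded, $k$ dividing $n$. As an application we obtain the exact sup-norm minimax constant without a clock when $1/(n\varepsilon^2)$ has a finite limit.

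*Key words and phrases.* Deficiency distance, asymptotic sufficiency, small noise diffusion, embedded random walk, Poisson intensity, white noise.

## 1. Introduction

Let $Y$ solve
$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0, \tag{1.1}$$
where $f$ is positive and Lipschitz, and let $T_x$ be the first time at which $Y$ reaches $x$. Genon-Catalot, Larédo and Nussbaum (2000), cited below as GLN, studied the observation of $Y$ on $[0,T_1]$ as $\varepsilon\to0$. They showed that the times $T_{j/k}$, $1\le j\le k$, are asymptotically sufficient if $k\varepsilon\to\infty$. From this they deduced asymptotic equivalence to a Poisson process with intensity $\varepsilon^{-2}f$ and to the white noise model
$$dZ_u=f^{1/2}(u)\,du+\tfrac{\varepsilon}{2}\,dW_u,\qquad 0\le u\le1. \tag{1.2}$$

Discretization in space produces data of two kinds: which level is visited next, and when. GLN retain times and discard the order of the visits. We ask whether one can do the opposite. The drift is a velocity, but since $\varepsilon$ is known, it also shows in the frequency of backward steps. How fine must the grid be for the clock to become superfluous, and how many clock readings make up for a coarser grid?

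There are two answers, because the two usual meanings of "no information is lost" disagree here. Suppose that we record the order of the visits to a grid of mesh $1/n$, together with the $k$ times $T_{j/k}$, where $k=0$ or $k$ divides $n$. Over the Lipschitz class of GLN, the condition
$$(k\varepsilon+\varepsilon^{1/3})(1+n\varepsilon^2)^p\to\infty$$
with $p=2$ is necessary and sufficient for asymptotic equivalence to the whole path. The same condition with $p=1$ is necessary and sufficient for asymptotic sufficiency. We also identify the experiment with $k=0$ on every grid, by means of a Poisson process.

Sampling at fixed times has been studied by Milstein and Nussbaum (1998) and by Genon-Catalot and Larédo (2014). Inference from the steps of a walk in a random environment has been studied by Andreoletti and Diel (2012) and Comets et al. (2014). Newton and Vega Coso (2026) compare minimax rates from exit sides and exit times in independent trials of a diffusion. To our knowledge, the deficiency of the embedded walk has not been considered.

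The distinction between deficiency and insufficiency goes back to Le Cam (1974). A related gap occurs in sample amplification, where it is harder to enlarge a sample if the original observations must be kept (see Axelrod et al. (2024)). In our model the gap occurs for a natural statistic, and both of its ends can be located.

Several of our tools are borrowed. The accompanying diffusion is that of GLN. The coupling of likelihoods and the sample splitting follow Nussbaum (1996) and Grama and Nussbaum (1998). For a fixed value of $n\varepsilon^2$, the latter paper would give our Gaussian approximation after Lemma 1. We need a separate proof because the exponential family degenerates when $n\varepsilon^2$ tends to $0$ or $\infty$. The lower bound for the deficiency uses the counting loss of Brown and Zhang (1998), which was developed further by Ray and Schmidt-Hieber (2018).

The results are stated in Section 2. Section 3 separates the walk from its holding times, and Section 4 gives the Gaussian and Poisson approximations. The two criteria are proved in Sections 5 and 6. Section 7 treats minimax estimation.

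## 2. Notations and main results

### 2.1. Definition of the experiments

Fix $0<m<K$. Let $\mathcal F$ be the set of functions $f:\mathbb R\to[m,\infty)$ with $f(0)\le K$ and $|f(x)-f(y)|\le K|x-y|$. On $[0,1]$ we then have $m\le f\le2K$. Let $P_f$ be the law of (1.1) stopped at $T_1$, and let $\mathcal E_0=\{P_f,\ f\in\mathcal F\}$.

Put $\sigma_0=0$ and $\sigma_{j+1}=\inf\{t>\sigma_j:|Y_t-Y_{\sigma_j}|=1/n\}$. The *itinerary* is the finite sequence
$$S=(nY_{\sigma_j}:\ \sigma_j\le T_1).$$
Let $k$ be $0$ or a divisor of $n$, and let $\mathbf T=(T_{j/k})_{1\le j\le k}$. The experiment generated by $(S,\mathbf T)$ is denoted by $\mathcal G_{n,k}$. Thus $\mathcal G_{n,0}$ involves no clock.

The integers $n\ge1$ and $k$ may depend on $\varepsilon$, and all limits are taken as $\varepsilon\to0$. We write
$$N=\varepsilon^{-2},\qquad L=\log N,\qquad \kappa=\frac1{n\varepsilon^2},\qquad \operatorname{arcsl}x=\int_0^x\frac{dy}{\sqrt{1-y^4}}.$$
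Let $\mathcal E_{1,n}$ be the white noise experiment
$$dZ_u=\operatorname{arcsl}(e^{-\kappa f(u)})\,du+\frac1{2\sqrt n}\,dW_u,\qquad0\le u\le1. \tag{2.1}$$
Let $\mathcal E_{2,n}$ be the observation of a Poisson process on $[0,1]$ with intensity $n\operatorname{arcsl}^2(e^{-\kappa f(u)})$.

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or $f$. We put $V=[m/8,3K]$.

### 2.2. Statement of results

The deficiency distance $\Delta$ and asymptotic sufficiency are recalled in Section 2.3.

**Theorem 1.** *We have $\Delta(\mathcal E_0,\mathcal G_{n,k})\to0$ if and only if*
$$(k\varepsilon+\varepsilon^{1/3})(1+n\varepsilon^2)^2\to\infty. \tag{2.2}$$
*If the left side of (2.2) tends to $0$, then $\Delta(\mathcal E_0,\mathcal G_{n,k})\to1$.*

**Theorem 2.** *The statistic $(S,\mathbf T)$ is asymptotically sufficient in $\mathcal E_0$ if and only if*
$$(k\varepsilon+\varepsilon^{1/3})(1+n\varepsilon^2)\to\infty. \tag{2.3}$$

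For $k=n$ both conditions reduce to $n\varepsilon\to\infty$, the condition of GLN. At the other extreme we obtain the following.

**Corollary 1.** *The itinerary alone is asymptotically equivalent to the whole path if and only if $n\varepsilon^{13/6}\to\infty$. It is asymptotically sufficient if and only if $n\varepsilon^{7/3}\to\infty$.*

**Remark 1.** Take for instance $n\sim\varepsilon^{-9/4}$. From $S$ one can then simulate a path whose law is close to $P_f$ in total variation, uniformly in $f$. This becomes impossible if the simulated path is required to have the itinerary that was observed.

**Remark 2.** The exponents have a heuristic explanation. For small $\kappa$, the holding times carry a fraction of order $\kappa^2$ of the Fisher information, and about $d=\varepsilon^{-2/3}$ coordinates of $f$ can be resolved. A relative change $\kappa^2$ of precision in $d$ coordinates is detectable when $\kappa^2\sqrt d$ is not small. Regenerating the holding times from an estimate of $f$ costs a squared Hellinger distance of order $\kappa^2d$.

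The next two theorems describe the itinerary also on grids where information is lost.

**Theorem 3.** *If $\liminf n\varepsilon^2\log(1/\varepsilon)>2K$, then $\Delta(\mathcal G_{n,0},\mathcal E_{1,n})\to0$.*

**Theorem 4.** *For every choice of $n=n_\varepsilon\ge1$, we have $\Delta(\mathcal G_{n,0},\mathcal E_{2,n})\to0$.*

**Corollary 2.** *Estimators of $f$ based on $S$ that are consistent in the sup-norm on $[0,1]$, uniformly over $\mathcal F$, exist if $\liminf n\varepsilon^2\log(1/\varepsilon)>2K$. They do not exist if $\limsup n\varepsilon^2\log(1/\varepsilon)<2K$.*

**Remark 3.** As $\kappa\to0$, an affine transform of (2.1) has a signal tending to that of (1.2). As $\kappa\to\infty$, the intensity in Theorem 4 is asymptotic to $ne^{-2\kappa f}$, the rate of the rare backward steps. The lemniscate arcsine interpolates between these regimes.

### 2.3. Deficiency and asymptotic sufficiency

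We use $\|P-Q\|=\sup_A|P(A)-Q(A)|$, the affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$, and $H^2=2(1-\rho)$. Then $H^2/2\le\|P-Q\|\le H$. Moreover, $H^2$ is subadditive over products and is bounded by the Kullback–Leibler divergence. In a regular family with Fisher information $I$,
$$H(P_v,P_{v'})\le\tfrac12\Big|\int_v^{v'}I^{1/2}\Big|. \tag{2.4}$$

The deficiency of $\{P_f\}$ with respect to $\{Q_f\}$ is $\delta=\inf_M\sup_f\|MP_f-Q_f\|$, the infimum being over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies. It bounds differences of Bayes and minimax risks for losses with values in $[0,1]$.

As in Definition 3 of GLN, a statistic is *asymptotically sufficient* in $\mathcal E_0$ if it is sufficient for some family $\{Q_f\}$ on the same space with $\sup_f\|P_f-Q_f\|\to0$.

We shall use the sample splitting inequality. If $\hat g$ is a countably valued statistic in an experiment $\mathcal A$, and $U(g)\subset\mathcal F$ for each $g$, then
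$$\Delta(\mathcal A\otimes\mathcal B,\mathcal A\otimes\mathcal B')\le\sup_g\Delta(\mathcal B|_{U(g)},\mathcal B'|_{U(g)})+\sup_f\Pr\nolimits_f\big(f\notin U(\hat g)\big). \tag{2.5}$$
To see this, keep the first observation and apply to the second the kernel belonging to $U(\hat g)$.

## 3. An accompanying random walk

Call $x_i=(i-1)/n$ the $i$th *site* and $(T_{(i-1)/n},T_{i/n}]$ the $i$th *stage*, and put $f_i=f(x_i)$. Let $\bar P_f$ be the law of the process whose drift equals $f_i$ throughout stage $i$, stopped at $T_1$. Lemma 3 of GLN states that
$$\sup_f\|P_f-\bar P_f\|\le C\big((n\varepsilon)^{-2}+n^{-1}+\varepsilon^2\big)^{1/2}. \tag{3.1}$$
Whenever $n\varepsilon\to\infty$ we therefore work under $\bar P_f$.

Let $D_i$ be the number of downward steps in stage $i$, so that the stage has $M_i=2D_i+1$ steps. Each step corresponds to a *piece* of the path, which we shift to the origin and reflect if the step is downward. Let $\xi$ be the duration of a piece multiplied by $(n\varepsilon)^2$.

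Under the law $P_0$ of $\varepsilon W$, the walk is simple and symmetric, and the pieces are i.i.d. and independent of the walk. The variable $\xi$ is the Brownian exit time from $(-1,1)$, so that $E_0e^{-\theta^2\xi/2}=1/\cosh\theta$. Let $\Pi_v$ be the law of a piece having density $\cosh(\kappa v)e^{-(\kappa v)^2\xi/2}$ with respect to its law under $P_0$.

**Lemma 1.** *(i) Under $\bar P_f$, the $D_i$ are independent and are sufficient for the itinerary. The law of $D_i$ is $\mathsf C_{f_i}$, where*
$$\mathsf C_v\{j\}=\frac1{j+1}\binom{2j}{j}e^{\kappa v}(2\cosh\kappa v)^{-2j-1},\qquad j\ge0 .$$
*(ii) Given $S$, the pieces are independent, and those of stage $i$ have law $\Pi_{f_i}$.*

*(iii) For $\kappa\le1$ and $v,v'\in V$,*
$$c\kappa^4(v-v')^2\le-\log\rho(\Pi_v,\Pi_{v'})\le C\kappa^4(v-v')^2. \tag{3.2}$$

**Proof.** Girsanov's formula gives
$$\frac{d\bar P_f}{dP_0}=\prod_i\frac{e^{\kappa f_i}}{\cosh^{M_i}(\kappa f_i)}\ \cdot\ \prod_i\ \prod_{\text{pieces of stage }i}\cosh(\kappa f_i)e^{-(\kappa f_i)^2\xi/2}. \tag{3.3}$$
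Together with the Catalan count of first passage paths, this proves (i) and (ii).

For (iii), put $h(x)=\log\cosh\sqrt x$, $x=(\kappa v)^2$ and $x'=(\kappa v')^2$. Then $-\log\rho=h(\frac{x+x'}2)-\frac12(h(x)+h(x'))$. The product formula for $\cosh$ shows that $h''$ is continuous and strictly negative on $[0,9K^2]$, which gives (3.2). □

Write $\theta=\kappa v$. The laws $\mathsf C_v$ form a natural exponential family with parameter $\eta=-2\log\cosh\theta$ and cumulant function $A(\eta)=-\log(1+\sqrt{1-e^\eta})$. We have
$$A'=\tfrac12\big((1-e^\eta)^{-1/2}-1\big),\qquad A''=\tfrac14e^\eta(1-e^\eta)^{-3/2},\qquad |A^{(p)}|\le C_pe^\eta(1-e^\eta)^{1/2-p}\quad(p\ge2), \tag{3.4}$$
where the last bound follows by induction. Since $A'$ is a power series in $e^\eta$ with nonnegative coefficients, $\mathsf C_v$ is infinitely divisible. Also $EM_i=\coth(\kappa f_i)$, and the Fisher information for $v$ is
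$$I(v)=\Big(\frac{d\eta}{dv}\Big)^2A''(\eta)=\frac{2\kappa^2}{\sinh2\kappa v}. \tag{3.5}$$

For a block $B$ of $r$ consecutive sites, put $M_B=\sum_{i\in B}M_i$. Let $\hat v_B$ be the point $v\in V$ for which $r\coth(\kappa v)$ is nearest to $M_B$, and put $e_B=\max_{i\in B}|\hat v_B-f_i|$.

**Lemma 2.** *Let $\kappa\le1$, $r\kappa\ge1$ and $|c_i|\le1$. Under $\bar P_f$,*
$$\Big\|\sum_{i\in B}c_i(M_i-EM_i)\Big\|_4\le C\frac r\kappa(r\kappa)^{-1/2},\qquad\|M_B\|_4\le C\frac r\kappa,\qquad\|e_B\|_4\le C\Big((r\kappa)^{-1/2}+\frac rn\Big).$$

**Proof.** By (3.4), the $p$th cumulant of $M_i$ is $O(\kappa^{1-2p})$. The fourth moment of the sum is therefore at most $C(r^2\kappa^{-6}+r\kappa^{-7})\le Cr^2\kappa^{-6}$. This gives the first two bounds.

For the third, note that $EM_B=r\coth(\kappa v')$ for some $v'$ between the extreme values of $f_i$ on $B$. The derivative of $v\mapsto\kappa\coth(\kappa v)$ is bounded away from zero on $V$, so $|\hat v_B-v'|\le C(\kappa/r)|M_B-EM_B|$. □

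## 4. Gaussian and Poisson approximation

By passing to subsequences, we may treat the cases $\kappa>L/m$ and $\kappa\le L/m$ separately.

Suppose first that $\kappa>L/m$. Comparison with Brownian motion of drift $m$ shows that the probability of any downward step under $P_f$ is at most $ne^{-2\kappa m}\to0$. The expected number of Poisson points is at most $Cne^{-2\kappa m}$. Both experiments are asymptotically trivial, and Theorem 4 holds.

In the rest of this section $\kappa\le L/m$. Then $n\ge mN/L$, and (3.1) applies. We write $x\preceq y$ for $x\le CL^Cy$.

Put $\mu(v)=\operatorname{arcsl}^2(e^{-\kappa v})$. Besides $\mathsf C_v$, consider the Poisson law $\mathsf P_v$ with mean $\mu(v)$ and the normal law $\mathsf N_v$ with mean $2\mu(v)^{1/2}$ and variance one. Since $(2\mu^{1/2})'=-I^{1/2}$, *all three families have the Fisher information* (3.5). Define
$$\Lambda(v)=Ne^{-2\kappa v},\qquad\lambda(r,v)=\frac{r\tanh\kappa v}{\cosh^2\kappa v}.$$
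For $v\in V$,
$$c\Lambda(v)\le nI(v)\le CL\Lambda(v),\qquad \frac rn\Lambda(v)\preceq\lambda(r,v). \tag{4.1}$$

In $\mathcal E_{1,n}$ and $\mathcal E_{2,n}$, replacing $f$ by the step function with values $f_i$ costs a squared Hellinger distance $\preceq N/n^2\to0$. After this replacement, the increments over the grid intervals are sufficient. It remains to compare arrays of independent variables with laws $\mathsf C_{f_i}$, $\mathsf P_{f_i}$ and $\mathsf N_{f_i}$.

We use Theorem 1.1 of Bobkov (2018), with $p=4$. If $X$ is a sum of independent centred variables $X_j$ and has variance one, then it can be coupled with a standard normal $\zeta$ so that $E|X-\zeta|^4\le C\sum_jE|X_j|^6$.

**Lemma 3.** *Let $X$ be the standardized sum of $r$ independent observations from one of the three families at $v_0\in V$. Put $\Psi(u)=\log Ee^{uX}$ and $\lambda=\lambda(r,v_0)$.*

*(i) For $p\ge2$ and $|u|\le\sqrt\lambda/8$, we have $|\Psi^{(p)}(u)|\le C_p\lambda^{1-p/2}$.*

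*(ii) Let $\ell_v$ be the likelihood ratio of the $r$ observations at $v$ against $v_0$, and let $s=\sqrt r\int_v^{v_0}I^{1/2}$. If $\lambda$ is large enough, there is a coupling of $X$ with a standard normal $\zeta$, not depending on $v$, such that*
$$E\big(\ell_v^{1/2}-e^{s\zeta/2-s^2/4}\big)^2\le Cs^2/\lambda\qquad\text{whenever }|s|\le1 .$$

**Proof.** Part (i) is immediate for $\mathsf N$. For $\mathsf P$ it follows from $r\mu(v_0)\ge\lambda/4$.

For $\mathsf C$, the standard deviation of the sum is $\sqrt\lambda/(2(1-e^{\eta_0}))$. Tilting $X$ by $u$ therefore changes $\eta_0$ by at most $(1-e^{\eta_0})/4$. This changes $e^\eta$ and $1-e^\eta$ by factors between $1/2$ and $2$, and (3.4) gives (i).

By infinite divisibility and (i), $X$ is a sum of $\lceil\lambda\rceil$ i.i.d. centred variables with sixth moments $O(\lambda^{-3})$. Bobkov's theorem gives a coupling with $\|X-\zeta\|_4\le C\lambda^{-1/2}$.

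Now $\log\ell_v=uX-\Psi(u)$, where $s=\int_0^u(\Psi'')^{1/2}$ by the invariance of Fisher arc length. By (i), $u=s+O(s^2\lambda^{-1/2})$ and $\Psi(u)=s^2/2+O(|s|^3\lambda^{-1/2})$. Hence
$$\|\log\ell_v-(s\zeta-s^2/2)\|_4\le C|s|\lambda^{-1/2}.$$
Both likelihood ratios have bounded second moments. We conclude by the inequality $(e^{x/2}-e^{y/2})^2\le(x-y)^2(e^x+e^y)/4$ and Cauchy–Schwarz. □

Fix $a\in(0,1/2)$ and define $v_*$ by $\Lambda(v_*)=N^a$. Then $v_*>m/4$. Write $f^*=\min(f,v_*)$ and
$$U(g)=\{f\in\mathcal F:\ |f^*-g^*|\le L^2\Lambda(g^*)^{-1/3}\text{ on }[0,1]\}.$$
For $f\in U(g)$, the ratio $\Lambda(f^*)/\Lambda(g^*)$ tends to one uniformly. Let $J$ be the set of odd sites or the set of even sites.

**Lemma 4.** *Restricted to $U(g)$, the $\mathsf C$-array and the $\mathsf P$-array on $J$ are asymptotically equivalent, uniformly in $g\in\mathcal F$. If $\Lambda(2K)>4N^a$, the same holds for the $\mathsf C$-array and the $\mathsf N$-array.*

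**Proof.** Divide $[0,1]$ into $\lceil L^2\rceil$ equal cells. On a cell, both $\Lambda(f^*)$ and $\Lambda(g^*)$ equal $(1+o(1))\Lambda_0$, where $\Lambda_0$ is the value of $\Lambda(g^*)$ at its left endpoint.

Suppose that $\Lambda_0\le4N^a$. Then $y=e^{-2\kappa f_i}\le8N^{a-1}$ on the cell, which forces $n\le N$. Both $\mathsf C_{f_i}$ and $\mathsf P_{f_i}$ give mass $1-y+O(y^2)$ to $0$ and mass $y+O(y^2)$ to $1$. All such cells together contribute $O(N^{2a-1})$ to the total variation distance. They do not occur if $\Lambda(2K)>4N^a$.

Suppose that $\Lambda_0>4N^a$. Then $f=f^*$ and $g=g^*$ on the cell. Group its sites in $J$ into consecutive blocks of between $r$ and $2r$ sites, where $r=\lceil n\Lambda_0^{-3/5}\rceil$. There are at most $\Lambda_0^{3/5}$ blocks. On each block, replace $f$ by its value at the first site. By (2.4) and (4.1), this costs a squared Hellinger distance $\preceq\Lambda_0^{-1/5}$ in each of the three arrays.

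Apply Lemma 3 independently to the blocks, with $v_0$ the value of $g$ at the first site. By (4.1),
$$\Lambda_0^{2/5}\preceq\lambda,\qquad s^2\preceq\Lambda_0^{2/5-2/3}\to0,\qquad\sum_{\text{blocks}}s^2/\lambda\preceq\Lambda_0^{3/5-2/3}=\Lambda_0^{-1/15}.$$
On the product of the coupling spaces, consider the measures with densities $\prod\ell_v$ and $\prod e^{s\zeta-s^2/2}$. By sufficiency, they form experiments equivalent to the given blockwise constant array and to the blockwise constant $\mathsf N$-array. Summing over these cells, the squared Hellinger distance is $\preceq N^{-a/15}$. On them, both the $\mathsf C$-array and the $\mathsf P$-array are thus close to the $\mathsf N$-array. □

**Lemma 5.** *In each of the three arrays on $J$, there is an estimator $\hat g$ with values in a countable subset of $\mathcal F$ such that $f\in U(\hat g)$ with probability tending to one, uniformly in $f$.*

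**Proof.** Let $\mathsf E(v)$ be the mean of one observation. Each family is stochastically decreasing in $v$, and $-\mathsf E'=(I\cdot\operatorname{Var})^{1/2}$. The logarithmic derivatives of $I$ and $\operatorname{Var}$ are $O(L)$ on $V$.

For a dyadic interval $B$ of length $b$, let $\bar X_B$ be the average of the observations in $B$. Let $\check v_B$ be the point of $V\cap(0,v_*]$ at which $\mathsf E$ is nearest to $\bar X_B$. We claim that with probability tending to one,
$$|\check v_B-f^*(x)|\le2Lb\quad\text{whenever }x\in B\text{ and }\Lambda(f^*(x))^{-1/3}\le b\le4N^{-a/3}. \tag{4.2}$$

Let $v^-$ and $v^+$ be the extreme values of $f^*$ on $B$. The event $\check v_B<v^--Lb$ implies $\bar X_B>\mathsf E(v^--Lb)$. Its probability is at most that of the latter event under the constant parameter $v^-$.

The event $\check v_B>v^++Lb$ is empty if $v^+=v_*$. Otherwise $f\le v^+$ on $B$, and the same comparison applies with the constant parameter $v^+$.

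In both cases the standardized sum must deviate by at least $cLb(nbI(v^\pm))^{1/2}\ge cL$. Since $N^{2a/3}\preceq\lambda$, Lemma 3(i) and the exponential Markov inequality bound the probability by $e^{-cL^2}$. There are $O(N^{1/3})$ intervals to consider, and (4.2) follows.

Apply (4.2) first with the dyadic length in $[N^{-a/3},2N^{-a/3})$. This gives an estimator $\tilde f$ with $\Lambda(\tilde f)/\Lambda(f^*)\to1$. Then apply it at each $x$ with the dyadic length in $[2\Lambda(\tilde f(x))^{-1/3},4\Lambda(\tilde f(x))^{-1/3})$. This gives an estimator $\check f$ with $|\check f-f^*|\le9L\Lambda(f^*)^{-1/3}$.

Fix a sequence in $\mathcal F$ that is uniformly dense on $[0,1]$. Let $\hat g$ be its first element $g$ with $|\check f-g^*|\le10L\Lambda(g^*)^{-1/3}$, or its first element if there is none. On the event (4.2) such a $g$ exists, and $|f^*-\hat g^*|\le19LN^{-a/3}$. Hence $\Lambda(f^*)/\Lambda(\hat g^*)\to1$, and $|f^*-\hat g^*|\le20L\Lambda(\hat g^*)^{-1/3}$. □

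**Proof of Theorems 3 and 4.** By (2.5) and Lemmas 4 and 5, we can replace the $\mathsf C$-array on the even sites by the $\mathsf P$-array, using an estimator from the odd sites. We then replace the array on the odd sites, using an estimator from the new even sites. This proves Theorem 4.

Under the assumption of Theorem 3, we have $\kappa\le L/m$, and $\Lambda(2K)>4N^a$ if $a$ is small enough. The same argument then applies with $\mathsf N$ in place of $\mathsf P$. □

**Proof of Corollary 2.** The first assertion follows from Lemma 5, with $a$ so small that $v_*>2K$.

For the second, choose $v\in(K,2K)$ larger than the limit superior. On $[0,1]$, let $f(x)=K+Kx$ and $g=\min(f,v)$. The two Poisson intensities differ only where both are at most $Cne^{-2\kappa v}\to0$. By Theorem 4, $f$ and $g$ are asymptotically indistinguishable. □

## 5. The condition for asymptotic equivalence

Put
$$G_\kappa(v)=\int_0^v\Big(\frac{2\kappa}{\sinh2\kappa y}\Big)^{1/2}dy,\qquad G_0(v)=2\sqrt v,\qquad R(v)=\int_m^v\big(G_0'^2-G_\kappa'^2\big)^{1/2}.$$
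Let $\mathcal W_\kappa$ be the experiment
$$dZ^1_u=G_\kappa(f(u))\,du+\varepsilon\,dW^1_u .$$
It is an affine transform of (2.1). For bounded $\kappa$, Theorem 3 therefore gives $\Delta(\mathcal G_{n,0},\mathcal W_\kappa)\to0$. Theorem 2 of GLN states that $\Delta(\mathcal E_0,\mathcal W_0)\to0$.

For $\kappa\le1$, the power series of $\sinh$ shows that on $V$,
$$c\kappa^2\le1-G_\kappa'/G_0'\le C\kappa^2,\qquad|G_\kappa''-G_0''|\le C\kappa^2,\qquad|R'|+|R''|\le C\kappa. \tag{5.1}$$

### 5.1. Reconstruction of the experiment

For $k\ge1$, the timed levels divide the sites into $k$ *timed blocks* of $r=n/k$ sites each. Let $v_B$ be the average of the $f_i$ over such a block, and let $\bar f$ be the corresponding step function. Let $\mathcal R$ be the experiment
$$dZ^2_u=R(\bar f(u))\,du+\varepsilon\,dW^2_u .$$

We use Theorem 1.2 of Bobkov, Chistyakov and Götze (2014). For independent summands whose Kullback–Leibler divergences from the normal laws with the same means and variances are uniformly bounded, the corresponding divergence of the sum is at most $C$ times its fourth Lyapunov ratio.

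**Lemma 6.** *If $\kappa\to0$ and $N^{1/3}\le k\le CN^{1/2}$, then $\delta(\mathcal G_{n,k},\mathcal W_\kappa\otimes\mathcal R)\to0$.*

**Proof.** Put $\nu=r\kappa=N/k$, so that $\nu\le k^2$. By Lemma 2, $\|e_B\|_4\le C\nu^{-1/2}$. Outside an event of probability $O(k\nu^{-2})=o(1)$, every $\hat v_B$ is therefore interior to $V$, and
$$M_B=r\coth(\kappa\hat v_B)\asymp\nu/\kappa^2 .$$
We work on this event, which is determined by $S$.

Under $\Pi_v$, the variable $\xi$ has mean $\alpha(\theta)=\tanh\theta/\theta$ and variance $\beta(\theta)=-\alpha'(\theta)/\theta$. These are smooth functions of $\theta^2$, and $\beta(0)=2/3$. The sum $\Xi_B$ of the variables $\xi$ over a timed block is known from $\mathbf T$. With $\hat\theta=\kappa\hat v_B$, form
$$\zeta_B=\sqrt\nu\,R(\hat v_B)+\frac{M_B\alpha(\hat\theta)-\Xi_B}{(M_B\beta(\hat\theta))^{1/2}} .$$
Given $S$, these variables are independent, with variances $1+O(\kappa^2e_B)$. To compute their means we use
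$$\alpha(\hat\theta)-\alpha(\kappa f_i)=\kappa\hat\theta\beta(\hat\theta)(f_i-\hat v_B)+O(\kappa^2e_B^2)$$
and the identity
$$M_B\kappa^2\hat\theta^2\beta(\hat\theta)=\nu\Big(\frac1{\hat v_B}-\frac{2\kappa}{\sinh2\hat\theta}\Big)=\nu R'(\hat v_B)^2 .$$
Writing $\tilde v_B=\sum_{i\in B}M_if_i/M_B$, we obtain from (5.1)
$$E(\zeta_B\mid S)=\sqrt\nu\,\big[R(v_B)+O\big(\kappa e_B^2+\kappa|\tilde v_B-v_B|\big)\big].$$

We have $|f_i-v_B|\le K/k$ and $\sum_{i\in B}(f_i-v_B)=0$. Hence $\sum_{i\in B}(f_i-v_B)EM_i=O(r\kappa^{-1}k^{-2})$. By Lemma 2, the $L^2$ norm of $\tilde v_B-v_B$ on our event is at most $C(k^{-2}+k^{-1}\nu^{-1/2})\le C/\nu$.

The variables $\xi$ have uniformly bounded densities and fourth moments, and their variances are bounded away from zero. The quoted theorem thus applies conditionally on $S$. The squared Hellinger distance between the conditional law of $\zeta_B$ and the normal law with mean $\sqrt\nu R(v_B)$ and variance one is at most
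$$C\big[M_B^{-1}+\kappa^4e_B^2+\nu\kappa^2\big(e_B^4+(\tilde v_B-v_B)^2\big)\big].$$
The expectation of this bound on our event is $O(\kappa^2/\nu)$. Its sum over the blocks is $O(\kappa^2k^2/N)\to0$.

Thus $(S,(\zeta_B))$ is close in total variation to $S$ together with independent normal variables. These variables form an experiment equivalent to $\mathcal R$, and Theorem 3 completes the proof. □

**Proof of Theorem 1, direct part.** We need only bound $\delta(\mathcal G_{n,k},\mathcal E_0)$. If $k\varepsilon\to\infty$, Corollary 1 of GLN applies. Passing to subsequences, we may assume that $k\varepsilon$ is bounded. Then (2.2) implies
$$\kappa\to0,\qquad\kappa^2\sqrt N/(k+N^{1/3})\to0. \tag{5.2}$$

Put $b=\min(u,N^{-1/3})$. Let $\hat f_u$ be the point of $V$ at which $G_\kappa$ is nearest to $(Z^1_u-Z^1_{u-b})/b$. This estimator is adapted, and $\|\hat f_u-f(u)\|_4\le C\min(1,b+(Nb)^{-1/2})$. Consequently
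$$E\int_0^1(\hat f_u-f(u))^2du\le CN^{-2/3},\qquad E\int_0^1(\hat f_u-f(u))^4du\le C/N. \tag{5.3}$$

For adapted coefficients with $p_u^2+q_u^2=1$, define
$$dZ_u=G_0(\hat f_u)\,du+p_u\big(dZ^1_u-G_\kappa(\hat f_u)\,du\big)+q_u\big(dZ^2_u-R(\hat f_u)\,du\big).$$
By Lévy's theorem, $dZ_u=(G_0(f(u))+h_u)\,du+\varepsilon\,d\tilde W_u$, where $\tilde W$ is a Brownian motion and $h$ is bounded and adapted. Explicitly,
$$h_u=\chi_u(f(u))+q_u\big(R(\bar f(u))-R(f(u))\big),$$
$$\chi_u(v)=G_0(\hat f_u)-G_0(v)+p_u\big(G_\kappa(v)-G_\kappa(\hat f_u)\big)+q_u\big(R(v)-R(\hat f_u)\big).$$
By Girsanov's theorem, the Kullback–Leibler divergence of the law of $Z$ from the corresponding law in $\mathcal W_0$ is at most $\frac N2E\int h_u^2\,du$.

If $k<N^{1/3}$, take $p_u=1$ and $q_u=0$, so that $Z^2$ is not needed. Then $|h_u|\le C\kappa^2|\hat f_u-f(u)|$ by (5.1), and the divergence is $O(\kappa^4N^{1/3})$.

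If $k\ge N^{1/3}$, Lemma 6 supplies $Z^2$. Take $p_u=(G_\kappa'/G_0')(\hat f_u)$ and $q_u=(R'/G_0')(\hat f_u)$. Both $\chi_u$ and $\chi_u'$ vanish at $\hat f_u$, while $\chi_u''=O(\kappa^2)$. Hence $|h_u|\le C\kappa^2((\hat f_u-f(u))^2+1/k)$. By (5.3), the divergence is $O(\kappa^4(1+N/k^2))$.

In both cases the divergence tends to zero by (5.2). □

### 5.2. A lower bound for the deficiency

Suppose that $\kappa\le1$ and that $k\varepsilon$ is bounded. Let $d$ be the smallest multiple of $\max(k,1)$ that is at least $N^{1/3}$. Then $d\asymp k+N^{1/3}$ and $d\le C\sqrt N$.

Divide $[0,1)$ into $d$ equal cells. Each contains $r=n/d+O(1)$ sites, and the cells refine the timed blocks. Put $\varphi(x)=(c_0/d)\sin(2\pi dx)$. For $\omega\in\{-1,1\}^d$, let $f_\omega=K+\omega_j\varphi$ on the $j$th cell, and let $f_\omega=K$ outside $[0,1)$. If $c_0$ and $\varepsilon$ are small, all these functions belong to $\mathcal F$.

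**Lemma 7.** *There is a kernel $\Gamma(\cdot\mid S)$, not depending on $\omega$, such that under $\bar P_{f_\omega}$*
$$\max_\omega E_\omega\big\|\mathcal L_\omega(\mathbf T\mid S)-\Gamma(\cdot\mid S)\big\|\to0 .$$

**Proof.** The vector $\mathbf T$ is a function of the total durations of the cells, which are independent given $S$. The law of such a duration is unchanged if the drift values are permuted among the pieces of the cell. We use the permutation that reverses their order.

Fix a cell, and number its stages from $1$ to $r$ and its pieces from $1$ to $M$. Let $q(l)$ be the stage of piece $l$, and let $y_l$ be the corresponding site. Put
$$\bar M=\coth(\kappa K),\qquad U=\max_{q\le r}\Big|\sum_{i\le q}(M_i-\bar M)\Big| .$$
Then $|q(l)-l/\bar M|\le1+U/\bar M$ and $|r-M/\bar M|\le U/\bar M$. The sites $y_l$ and $y_{M+1-l}$ are therefore symmetric about the centre of the cell, up to an error $C(1+\kappa U)/n$. Since $\varphi$ is odd about the centre,
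$$|\varphi(y_l)+\varphi(y_{M+1-l})|\le C(1+\kappa U)/n .$$
By (3.2), the two conditional laws of the duration, for $\omega_j=1$ and $\omega_j=-1$, are at squared Hellinger distance at most $C\kappa^4M(1+\kappa U)^2/n^2$.

We have $|EM_i-\bar M|\le C/(\kappa d)$. Lemma 2 and Doob's inequality give
$$\|(1+\kappa U)/n\|_4\le C\big(d^{-2}+(dN)^{-1/2}\big),\qquad\|M\|_2\le Cn/(\kappa d).$$
The expected sum of the squared distances over the cells is thus at most $C\kappa^2(Nd^{-4}+d^{-1})\to0$. Take for $\Gamma$ the conditional law at $\omega=(1,\dots,1)$. □

**Proof of Theorem 1, converse part.** Pass to a subsequence along which the left side of (2.2) is bounded. If $\kappa>1$, replace $n$ by $n\lceil\kappa\rceil$. This refines the itinerary and changes the left side of (2.2) by a bounded factor. We may therefore use the family $\{f_\omega\}$.

On this family, $\mathcal G_{n,k}$ is asymptotically equivalent to $\mathcal W_\kappa$, by Lemma 7 and Theorem 3. Also $\mathcal E_0$ is asymptotically equivalent to $\mathcal W_0$.

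Give $\omega$ the uniform prior. In $\mathcal W_\kappa$, the Bayes error for one sign is $\pi_\kappa=\Phi(-s_\kappa)$, where $2\varepsilon s_\kappa$ is the $L^2$ distance between $G_\kappa(K+\varphi)$ and $G_\kappa(K-\varphi)$ on a cell. We have $s_0\asymp(N/d^3)^{1/2}\le1$, and $s_\kappa\le(1-c\kappa^2)s_0$ by (5.1). Thus
$$\pi_\kappa-\pi_0\ge c\kappa^2(N/d^3)^{1/2}.$$

Let the loss be one if more than $t=d(\pi_0+\pi_\kappa)/2$ signs are guessed wrongly, and zero otherwise. The signs are independent under the posterior, so the coordinatewise Bayes rule is optimal. Its number of errors is binomial with parameters $d$ and $\pi_\kappa$ in $\mathcal W_\kappa$, and with parameters $d$ and $\pi_0$ in $\mathcal W_0$. Comparing the two Bayes risks by the Berry–Esseen theorem gives
$$\Delta(\mathcal E_0,\mathcal G_{n,k})\ge2\Phi\big(c\kappa^2\sqrt N/d\big)-1-o(1).$$
The quantity $\kappa^2\sqrt N/d$ has the order of the reciprocal of the left side of (2.2). Both remaining assertions follow. □

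## 6. The condition for asymptotic sufficiency

**Proof of Theorem 2, direct part.** If $k\varepsilon\to\infty$, Corollary 1 of GLN applies again. We may therefore assume that $k\varepsilon$ is bounded, so that $\kappa\to0$ and $\kappa\sqrt N/(k+N^{1/3})\to0$.

Define $Q_f$ by drawing $S$ from its law under $\bar P_f$, and then drawing the pieces of stage $i$ independently from $\Pi_{g_i}$. The values $g_i$ are chosen as follows.

- If $k\ge N^{1/3}$, let $g_i$ be the value of $f$ at the first site of the timed block containing $x_i$.
- If $k<N^{1/3}$, divide the sites into blocks of size $r\asymp nN^{-1/3}$, and let $g_i=\hat v_B$ on $B$.

The density of $Q_f$ is (3.3), with $g_i$ in place of $f_i$ in the second product. In the first case that product depends on the path only through $(S,\mathbf T)$. In the second case it does not depend on $f$. Hence $(S,\mathbf T)$ is sufficient for $\{Q_f\}$.

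By (3.2), Lemma 2 and Cauchy–Schwarz,
$$H^2(\bar P_f,Q_f)\le C\kappa^4E\sum_iM_i(f_i-g_i)^2\le\frac{C\kappa^2N}{(k+N^{1/3})^2}\to0 .$$
Together with (3.1), this proves asymptotic sufficiency. □

**Proof of Theorem 2, converse part.** Suppose that $(S,\mathbf T)$ is asymptotically sufficient, and that the left side of (2.3) is bounded along a subsequence. We shall use only a finite subfamily, for which sufficiency is preserved when the statistic is refined. As in Section 5.2, we may thus assume that $\kappa\le1$ and consider $\{f_\omega\}$.

The approximating laws $Q_{f_\omega}$ have a common conditional distribution of the path given $(S,\mathbf T)$. Compose it with the kernel $\Gamma$ of Lemma 7. By (3.1) and the triangle inequality for the joint laws of $(S,\mathbf T,Y)$, the resulting kernel $\Gamma'$ satisfies
$$\max_\omega E_\omega\big\|\bar P_{f_\omega}(\cdot\mid S)-\Gamma'(\cdot\mid S)\big\|\to0. \tag{6.1}$$

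Give $\omega$ the uniform prior, and let $\omega'$ be a conditionally independent draw from its posterior given $S$. The pairs $(\omega,S)$ and $(\omega',S)$ have the same law. By (6.1), the expected affinity of $\bar P_{f_\omega}(\cdot\mid S)$ and $\bar P_{f_{\omega'}}(\cdot\mid S)$ tends to one. By (3.2), therefore,
$$E\exp\Big(-c\sum_j\mathbf 1\{\omega_j\ne\omega_j'\}\,\Sigma_j\Big)\to1,\qquad\Sigma_j=\kappa^4\sum_{x_i\in\text{cell }j}M_i\varphi(x_i)^2. \tag{6.2}$$
By Lemma 1(i), the triples $(\omega_j,\omega_j',\Sigma_j)$ are independent over $j$.

By (2.4) and (3.5), the two laws of the counts in a cell are at total variation distance at most $Cc_0(N/d^3)^{1/2}$. This is at most $1/2$ if $c_0$ is small. If $\varpi$ denotes the posterior probability that $\omega_j=1$, then
$$\Pr(\omega_j\ne\omega_j')=E[2\varpi(1-\varpi)]\ge E\min(\varpi,1-\varpi)\ge1/4 .$$

Given $\omega$, the mean of $\Sigma_j$ is of order $\kappa^2N/d^3\le1$. By Lemma 2, its standard deviation is smaller than its mean by a factor $O((d/N)^{1/2})$. Hence, with probability at least $1/5$, we have both $\omega_j\ne\omega_j'$ and $\Sigma_j\ge c\kappa^2N/d^3$.

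The expectation in (6.2) is therefore at most $\exp(-c\kappa^2N/d^2)$. It follows that $\kappa\sqrt N/d\to0$, which contradicts the boundedness of the left side of (2.3). □

## 7. Asymptotic minimax risk without a clock

Put $\psi_\varepsilon=(\varepsilon^2\log\varepsilon^{-2})^{1/3}$. Let $w$ be bounded, continuous and nondecreasing on $[0,\infty)$, and let $\|\cdot\|_\infty$ be the sup-norm on $[0,1]$.

**Theorem 5.** *Suppose that $\kappa\to\kappa_0\in[0,\infty)$. Put $B_*=\sinh(4K\kappa_0)/(2\kappa_0)$, with $B_*=2K$ if $\kappa_0=0$. Then, the infimum being over estimators based on the itinerary,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,w\big(\psi_\varepsilon^{-1}\|\hat f-f\|_\infty\big)\to w\big((KB_*)^{1/3}\big).$$

**Proof.** By Theorem 3 we may work in $\mathcal W_\kappa$, where we follow the argument of Korostelev (1993). Put $C_*=(KB_*)^{1/3}$ and $b=C_*\psi_\varepsilon/K$. On $[m,2K]$ we have $1/G_\kappa'\le B_*^{1/2}+o(1)$.

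For $u\in[b,1-b]$, let $\hat f(u)$ be the point of $V$ at which $G_\kappa$ is nearest to $b^{-1}\int(1-|y-u|/b)_+\,dZ^1_y$. The bias of this integral is at most $G_\kappa'(f(u))Kb/3+O(b^2)$. Its noise is a stationary Gaussian process with variance $2\varepsilon^2/(3b)$ and correlation scale $b$. The maximum modulus of the noise is at most $(1+o_P(1))(4\varepsilon^2\log(1/b)/(3b))^{1/2}$. After inversion of $G_\kappa$, these two terms contribute at most $C_*\psi_\varepsilon/3$ and $2C_*\psi_\varepsilon/3$, up to $o_P(\psi_\varepsilon)$.

On the two boundary strips, use averages over $O(L^{1/3})$ intervals of length of order $N^{-1/3}$. The error there is $O_P(N^{-1/3}(\log L)^{1/2})=o_P(\psi_\varepsilon)$. This proves the upper bound.

For the lower bound, fix $0<c_1<C_*$. Choose $\tau>0$ so small that $v=2K-K\tau$ satisfies $c_1^3G_{\kappa_0}'(v)^2<K$. Start from the function $K+K\min(x,1-\tau)$ on $[0,1]$. On $[1-\tau,1]$, add $N^{1/3+o(1)}$ disjoint triangles of height $c_1\psi_\varepsilon$ and slopes $\pm K$, with independent random signs.

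The Bayes error for each sign is $\Phi(-s)$, where
$$s^2=(1+o(1))\,\frac{2c_1^3G_{\kappa_0}'(v)^2}{3K}\,L .$$
Hence $\Phi(-s)\ge N^{-1/3+c}$. With probability tending to one, every rule guesses some sign wrongly, so every estimator has sup-norm error at least $c_1\psi_\varepsilon$. Let $c_1\uparrow C_*$. □

For $\kappa_0=0$ the constant is $(2K^2)^{1/3}$, which GLN obtained for the whole path. The clock is thus unnecessary for this decision problem as soon as $n\varepsilon^2\to\infty$. By Theorem 1, it becomes unnecessary for all decision problems with bounded loss only when $n\varepsilon^{13/6}\to\infty$.
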